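\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{latexsym,amssymb,amsmath,amsfonts}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\def\qed{\mbox{}\hfill $\Box$\vspace{1ex}}
\newcommand{\convd}{\stackrel{d}{\to}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nb}{\bar\nu}

\title{Maxima of triangular arrays of L\'evy increments:\\ when is the limit always Gumbel?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the $n$-th row of a triangular array consist of $n$ independent increments, over time $t_n$, of a L\'evy process which has positive jumps and whose negative jumps are square integrable. For the gamma process, the row maximum is known to be asymptotically Gumbel whenever $nt_n\to\infty$. We show that this property holds if the L\'evy measure is in the Gumbel domain of attraction with a slowly varying auxiliary function. Conversely, the property forces the L\'evy measure to be in the Gumbel domain and to have tail $\exp(-u^{1+o(1)})$. If the auxiliary function is monotone or preserves asymptotic equivalence, the sufficient condition is also necessary.

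For subordinators, the same results hold for the largest coordinate of the row divided by its sum, which generalises the Dirichlet vector.
\end{abstract}

\section{Introduction}\label{sec:intro}

The maximum of $n$ i.i.d.\ random variables, unbounded above and with tail $\bar F$, converges after linear normalisation to the Gumbel law $G(y)=\exp(-e^{-y})$ if and only if
\[
\lim_{u\to\infty}\frac{\bar F(u+y/h(u))}{\bar F(u)}=e^{-y},\qquad y\in\mathbb R,
\]
for some positive function $h$; see \citet{gnedenko} and \citet[Section 1.1]{resnick}. The function $1/h$ is called the auxiliary function. It is unique up to asymptotic equivalence.

Less is known when the $n$ variables are themselves sums, of a length $t_n$ which changes with $n$. The general results that we know of tie $t_n$ to $n$. \citet{ach} obtained a Gumbel limit when the summands have a finite moment generating function near the origin and $t_n^{(R+1)/(R+3)}/\log n\to\infty$ for some integer $R\ge0$. \citet{ivchenko} and \citet{durrett} treated non-lattice sums with $t_n$ of order $\log n$, and \citet{ek} gave a functional version for L\'evy processes. \citet{my} covered ranges in which the tail of the sum has a normal or a single big jump approximation. Related tail estimates are the uniform saddlepoint approximations of \citet{jensen}, for sums and compound Poisson sums with regular densities, and the fixed time results of \citet{as}.

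\citet{bdm} studied a case in which no such tie is needed. For Gamma$(t_n,1)$ variables they found a Gumbel limit in each of five ranges of $t_n$. Up to passing to subsequences, these ranges cover all sequences with $nt_n\to\infty$, including those with $t_n\to0$. They also transferred the limits to Dirichlet vectors. Their calculations use the explicit form of the gamma law, and so do not reveal whether its behaviour is typical or exceptional.

We take up this question. Let $(X_t)$ be a L\'evy process with Gaussian variance $\sigma^2\ge0$ and L\'evy measure $\nu$. We assume throughout that
\begin{equation}\label{standing}
\nu(0,\infty)>0\qquad\text{and}\qquad\int_{-\infty}^{-1}u^2\,\nu(du)<\infty .
\end{equation}
Every non-deterministic subordinator satisfies \eqref{standing}. Let $Y_{1n},\dots,Y_{nn}$ be independent copies of $X_{t_n}$, and let $M_n$ be their maximum. We say that $X$ has the \emph{Gumbel property} if, for every sequence $t_n>0$ with $nt_n\to\infty$, there are $c_n>0$ and $d_n$ such that $(M_n-d_n)/c_n\convd G$. The restriction on $nt_n$ is natural: if $nt_n\to\alpha\in(0,\infty)$, then $M_n$ converges in law to the largest positive jump of $X$ before time $\alpha$, which is not Gumbel.

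For $u>0$ write $\nb(u)=\nu(u,\infty)=e^{-H(u)}$. We say that $\nu$ is in the Gumbel domain if $\nb$ never vanishes and, for some positive $h$,
\begin{equation}\label{D}\tag{D}
\lim_{u\to\infty}\frac{\nb(u+y/h(u))}{\nb(u)}=e^{-y},\qquad y\in\mathbb R .
\end{equation}
We say that $h$ preserves asymptotic equivalence if
\begin{equation}\label{T}\tag{T}
h(v)/h(u)\to1\qquad\text{whenever $u\to\infty$ and $v/u\to1$}.
\end{equation}
All regularly varying functions satisfy \eqref{T}.

In Section~\ref{sec:suff} we prove that \eqref{D} with a slowly varying $h$ implies the Gumbel property, and we give one formula for the scaling which is valid for every sequence $t_n$ with $nt_n\to\infty$ (Theorem~\ref{thm:suff}). No density or exponential moment is assumed. The proof estimates only ratios of tail probabilities, either by exponential tilting or by moving one randomly chosen jump.

In Section~\ref{sec:nec} we show that the gamma process is exceptional. Under \eqref{standing} alone, the Gumbel property implies \eqref{D} and
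\[
\nb(u)=\exp\{-u^{1+o(1)}\}
\]
(Theorem~\ref{thm:nec}). The upper bound on $H$ comes from small times, at which one jump competes with two. The lower bound comes from large times, at which one jump competes with a Gaussian fluctuation; this second competition goes back to \citet{nagaev}. If $h$ is monotone or satisfies \eqref{T}, then the Gumbel property holds \emph{if and only if} $h$ is slowly varying (Theorem~\ref{thm:iff}). We do not claim this equivalence for more irregular $h$.

In Section~\ref{sec:dir}, $X$ is a subordinator and the row is divided by its sum. Both the limit theorem and its converses carry over to the largest coordinate of this vector (Theorem~\ref{thm:dir}).

\section{Maximum of an array of L\'evy increments: a sufficient condition}\label{sec:suff}

Suppose that \eqref{D} holds. By the representation theorem in \citet[Section 1.1]{resnick}, $h$ may be replaced by an asymptotically equivalent continuous function such that
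\begin{equation}\label{rep}
H(u)=\int_1^uh(v)\,dv+\mathrm{const}+o(1),\qquad h(u+y/h(u))\sim h(u),\qquad uh(u)\to\infty ,
\end{equation}
the second relation being locally uniform in $y$. We use the following consequences freely. As $u\to\infty$, we have $H(u+r)-H(u)=rh(u)+o(1)$ if $r=O(1/h(u))$. Also $\log u=o(H(u))$, $\nu[u,\infty)\sim\nb(u)$, and $\nb(qu)=o(\nb(u))$ for fixed $q>1$. Splitting according to the integer part of $H$ gives
\begin{equation}\label{eH}
\int_{(u,\infty)}e^{zH}\,d\nu=O(\nb(u)^{1-z})\qquad\text{for fixed }0\le z<1 .
\end{equation}
In particular $EX_1^2<\infty$. A drift affects only the centering, so in the proofs of this section and the next we take $EX_1=0$ once \eqref{D} is known.

Let $\psi(z)=e^z-1-z$. For $b>0$ and $\lambda\ge0$ put
\[
\kappa_b(\lambda)=\frac{\sigma^2\lambda^2}2+\int_{(-\infty,b]}\psi(\lambda u)\,\nu(du),\qquad I_b(\lambda)=\lambda\kappa_b'(\lambda)-\kappa_b(\lambda).
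\]
We have $z^2/2\le\psi(z)\le z\psi'(z)-\psi(z)$ for $z\ge0$, while $0\le\psi(z)\le z^2/2$ and $z\psi'(z)\ge\psi(z)$ for $z\le0$. Hence, for all large $b$ and all $\lambda\ge0$,
\begin{equation}\label{elem}
c\lambda^2\le\kappa_b(\lambda)\le CI_b(\lambda).
\end{equation}
Here and below $c$ and $C$ are positive constants which may change from line to line.

\begin{theorem}\label{thm:suff}
Assume \eqref{standing}, and \eqref{D} with $h$ slowly varying. Then $X$ has the Gumbel property. More precisely, let $nt_n\to\infty$ and put
\[
s_n=\log(n\min(t_n,1)),\quad b_n=\inf\{u>0:\nb(u)\le(nt_n)^{-2}\},\quad d_n=\inf\{x:nP[X_{t_n}>x]\le1\}.
\]
Let $\theta_n$ minimise $(t_n\kappa_{b_n}(\lambda)+s_n)/\lambda$ over $0<\lambda\le h(b_n)$. Then $\theta_n(M_n-d_n)\convd G$.
\end{theorem}

For the gamma process, $h=1$ and $\kappa_b(\lambda)\to-\log(1-\lambda)-\lambda$ for $\lambda<1$. So $\theta_n\sim\sqrt{2\log n/t_n}$ if $t_n/\log n\to\infty$, and $\theta_n\to1$ if $t_n/\log n\to0$. If $t_n/\log n\to\alpha\in(0,\infty)$, then $\theta_n\to1-1/z$, where $z>1$ solves $z-1-\log z=1/\alpha$. These are the scalings of \citet{bdm}. A constant $h$ also covers the inverse Gaussian, exponentially tempered stable and variance gamma processes. The tails $\nb(u)=\exp\{-u(\log u)^\gamma\}$, $\gamma\ne0$, give examples with no positive exponential moments and with all of them.

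The proof needs two lemmas and some notation. Unless declared fixed, the quantities $t,b,s,\theta,\lambda,x$ are sequences whose index is suppressed. Let $Z$ be the sum of the jumps of $X$ on $[0,t]$ which exceed $b$, and put
\begin{equation}\label{defY}
Y=X_t-Z+EZ,\qquad A(x)=P[Y>x].
\end{equation}
Then $Y$ is centered and independent of $Z$, and $Ee^{\lambda Y}=e^{t\kappa_b(\lambda)}$. By the jumps of $Y$ we mean the remaining jumps of $X$ on $[0,t]$. Tilting by $\lambda$, that is, weighting by $e^{\lambda Y-t\kappa_b(\lambda)}$, multiplies their intensity by $e^{\lambda u}$.

The first lemma is a triangular array form of the classical tilting and local limit argument.

\begin{lemma}\label{lem:tilt}
Assume \eqref{D}. Let $U$ be a centered infinitely divisible variable with Gaussian variance $t\sigma^2$ and L\'evy measure $t\mu$, where $\mu\le\nu$, $\mu(du)\ge e^{-u^2}\nu(du)$ on $(0,b]$, and $b\to\infty$. Write $Ee^{\lambda U}=e^{tk(\lambda)}$. Suppose that $\lambda>0$ and $\int_0^\infty u^3e^{\lambda u}\mu(du)$ are bounded, that $t\lambda^2\to\infty$, and that either $\lambda\to0$ or $\limsup_{u\to\infty}h(u)>0$. Then, with $r=tk'(\lambda)$,
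\[
P[U>r+y/\lambda]\big/P[U>r]\to e^{-y}\qquad\text{locally uniformly in }y\in\mathbb R.
\]
\end{lemma}
\textbf{Proof.}
Let $P_\lambda$ be the law tilted by $\lambda$, and put $\xi=\lambda(U-r)$. Under $P_\lambda$, $\xi$ is centered, and its variance $v^2=t\lambda^2k''(\lambda)$ is of exact order $t\lambda^2$. The measures $u^2e^{\lambda u}\mu(du)$ are tight and $t\to\infty$, so $\xi/v$ is asymptotically standard normal. For $\zeta$ in a fixed bounded set,
\[
|E_\lambda e^{i\zeta\xi}|\le\exp\Big\{-t\int_{(0,b]}(1-\cos\lambda\zeta u)e^{-u^2}\nu(du)\Big\}\le e^{-cv^2\zeta^2}.
\]
The last inequality is clear if $\lambda\to0$. If $\limsup h>0$, it holds because \eqref{D} then prevents the positive part of $\nu$ from being carried by a lattice.

By Fourier inversion and dominated convergence, $v\sqrt{2\pi}\,E_\lambda f(\xi)\to\int f$ for every continuous integrable $f$ whose Fourier transform has compact support. The same bound shows that $v\sup_zP_\lambda[z\le\xi\le z+1]$ is bounded. As in the proof of the non-lattice local limit theorem \citep[Chapter 10]{breiman}, the measures $v\sqrt{2\pi}\,P_\lambda[\xi\in\cdot\,]$ therefore converge vaguely to Lebesgue measure, and
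\[
P[U>r+y/\lambda]=e^{tk(\lambda)-\lambda r}E_\lambda[e^{-\xi};\xi>y]\sim\frac{e^{tk(\lambda)-\lambda r}}{v\sqrt{2\pi}}\,e^{-y}.
\]
Monotonicity in $y$ gives local uniformity.
\qed

The second lemma treats deviations produced by large jumps. It does not require us to know their number or their sizes.

\begin{lemma}\label{lem:shift}
Assume \eqref{D} and \eqref{T}. Let $b,s\to\infty$, and let $t,\theta>0$ satisfy $t\theta^2=o(s)$ and $t\kappa_b(\theta)=O(s)$. Put
\[
A^*(x)=P[Y>x,\ Y\text{ has a jump larger than }3b/4].
\]
For fixed $y>0$ and $\eps>0$ there is $c>0$ such that, whenever $\theta x\ge(1-o(1))s$, we eventually have
\[
|A(x+y/\theta)-e^{-y}A(x)|\le\eps A(x)+A^*(x)+t\kappa_b(\theta)e^{-(1+c)s}.
\]
\end{lemma}
\textbf{Proof.}
Write $\kappa=\kappa_b(\theta)$ and take $\eps<1/10$. Let $u_0=R\max(1,1/\theta)$. For fixed $R$, we have $\kappa_{u_0}(2\theta)=O(\theta^2)$ along subsequences on which $\theta$ is bounded. Along subsequences on which $\theta\to\infty$, we have $\kappa_{u_0}(2\theta)=O(\theta^2e^{2R\theta})=o(\kappa)$, because $\kappa\ge\psi(3R\theta)\nu(3R,b]$. In view of \eqref{elem}, we can therefore let $R\to\infty$ so slowly that
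\begin{equation}\label{u0}
t\kappa_{u_0}(2\theta)=o(s),\qquad\kappa_{u_0}(2\theta)\le s\kappa .
\end{equation}
Split $(u_0,3b/4]$ into the set $D$ on which $|h/\theta-1|\le\eps$ and the remaining set $F$. We first show that jumps in $D$ carry a positive fraction of the deviation.

By \eqref{T} there is a fixed $\delta\in(0,1/6)$ with the following property. For every $u\in F$, either $h\ge(1+\eps/2)\theta$ throughout $[(1-\delta)u,(1+\delta)u]$, or $h\le(1-\eps/2)\theta$ throughout this interval. Let $u'$ be the left endpoint in the first case and the right endpoint in the second. With $\eta=\eps\delta/4$, \eqref{rep} gives
\[
\theta u'-H(u')\ge\theta u-H(u)+2\eta\theta u-o(1).
\]
Since $u'\le7b/8$ and $\theta u'\ge5R/6$, we also have $e^{\theta u'}\nb(u')\le4\psi(\theta u')\nu(u',b]\le4\kappa$. Hence $\nu[u,\infty)\le C\kappa e^{-(1+2\eta)\theta u}$ for $u\in F$. Put $\lambda=(1+\eta)\theta$. Summing over intervals of length $1/\theta$, we obtain
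\begin{equation}\label{Fsmall}
\int_Fe^{\lambda u}\nu(du)\le C\kappa\sum_{j\ge R-1}e^{-\eta j}=o(\kappa).
\end{equation}
Remove from $Y$ the jumps in $D$ and those larger than $3b/4$, and center the result to get $Y'$. By \eqref{u0} and \eqref{Fsmall}, $Ee^{\lambda Y'}=e^{tk}$ with $tk=o(s)$ and $k\le2s\kappa$. Let $W_0$ be the sum of the jumps in $D$, and let $L=\eta s/(4\theta)$. Markov's inequality for $\psi(\lambda Y')$ yields
\begin{equation}\label{bad}
P[Y>x,\,W_0<L]-A^*(x)\le P[Y'>x-L]\le\frac{e^{tk}-1}{\psi(\lambda(x-L))}\le t\kappa e^{-(1+\eta/3)s},
\end{equation}
because eventually $\lambda(x-L)\ge(1+\eta/2)s$.

Next we move one jump. Multiply $u$ by fixed Lipschitz cutoff functions of $u/u_0$, $u/b$ and $h(u)/\theta$. This gives a weight $0\le w(u)\le u^+$ which equals $u$ on $D$, and which vanishes unless $u_0/2\le u\le7b/8$ and $|h(u)/\theta-1|\le2\eps$. If $u$ is within $2y/\theta$ of the support of $w$, then $u\in[u_0/4,b]$, and \eqref{rep} gives, uniformly in $u$,
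\begin{equation}\label{osc}
|w(u')-w(u)|\le o(1)\,u\qquad\text{for }|u'-u|\le2y/\theta .
\end{equation}
Let $W$ be the sum of $w$ over the jumps of $Y$, so that $W\ge W_0$. Put $A^w(x)=E[\min(1,W/L);Y>x]$. By the Mecke formula \citep[Theorem 4.1]{lp},
\[
A^w(x)=tE\int_{(x-Y,\infty)}f\,d\nu,\qquad f(u)=\frac{w(u)}{\max(W+w(u),L)} .
\]
Note that $|f(u')-f(u)|\le|w(u')-w(u)|/L$. Cut $(x-Y,\infty)$ into consecutive intervals $J_0,J_1,\dots$ of length $y/\theta$, open on the left. If $J_j\cup J_{j+1}$ meets the support of $w$, then $|\nu(J_{j+1})/\nu(J_j)-e^{-y}|\le C_y\eps$ by \eqref{rep}, where $C_y$ depends only on $y$. Together with \eqref{osc}, this gives, for every $j$,
\[
\Big|\int_{J_{j+1}}f\,d\nu-e^{-y}\int_{J_j}f\,d\nu\Big|\le C_y\eps\int_{J_j}f\,d\nu+\frac{o(1)}L\int_{J_j\cap[u_0/4,b]}u\,\nu(du).
\]
Sum over $j$, take expectations and apply the Mecke formula again. If $V$ is the sum of the jumps in $[u_0/4,b]$, we get
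\begin{equation}\label{Aw}
|A^w(x+y/\theta)-e^{-y}A^w(x)|\le C_y\eps A(x)+o(1)\,E[\theta V/s;\,Y>x].
\end{equation}
Now $\log Ee^{\theta V}\le2t\kappa\le Ks$ for a fixed $K$, so $E[e^{\theta V}-1]\le2t\kappa e^{Ks}$. Splitting at $\theta V=(K+3)s$ shows that the last expectation in \eqref{Aw} is at most $(K+3)A(x)+t\kappa e^{-2s}$. Finally, at both $x$ and $x+y/\theta$, the difference $A-A^w$ lies between $0$ and $P[Y>x,W_0<L]$. The lemma follows from \eqref{bad} and \eqref{Aw}, after renaming $\eps$.
\qed

We shall twice use the following observation. Suppose that $p>0$, $A(d)\le p\le A(d-)$, and that
\begin{equation}\label{ratio}
A(x+y/\theta)=(e^{-y}+o(1))A(x)+o(p)
\end{equation}
for all fixed $y>0$ and all $x=d+O(1/\theta)$. Taking $x=d-y/\theta$ with $y$ small shows that $A(d)\sim p$. Hence
\begin{equation}\label{ratio2}
A(d+y/\theta)/p\to e^{-y},\qquad y\in\mathbb R .
\end{equation}

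\noindent\textbf{Proof of Theorem~\ref{thm:suff}.}
Drop the index $n$, and write $\kappa=\kappa_b$, $I=I_b$ and $\tau=\min(t,1)$. Thus $1/n=\tau e^{-s}$ and $s,b\to\infty$. By Karamata's theorem, $H(u)\sim uh(u)$, so
\[
bh(b)\sim H(b)\sim2\log(nt).
\]
By the uniform convergence theorem \citep[Section 1.5]{bgt}, $H(u)=uh(b)+o(H(b))$ uniformly on $[1,b]$. Integration by parts then gives $\kappa(h(b))\le e^{o(H(b))}$, and this bound is $e^{o(s)}$ when $t\le1$.

The derivative of $(t\kappa(\lambda)+s)/\lambda$ is $(tI(\lambda)-s)/\lambda^2$, so $tI(\theta)\le s$. Let $x^*=(t\kappa(\theta)+s)/\theta$ be the minimal value. Using \eqref{elem}, we have
\begin{equation}\label{basic}
t\theta^2\le Cs,\qquad t\kappa(\theta)\le\min(Cs,\tau e^{o(s)}),\qquad s\le\theta x^*\le Cs .
\end{equation}
Also $nP[Z>0]\le nt\nb(b)\to0$ and $\theta EZ\le Cth(b)b\nb(b)\to0$. It is therefore enough to prove \eqref{ratio} with $p=1/n$ and $d=\inf\{x:nA(x)\le1\}$.

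\emph{Step 1: $d\ge(1-o(1))x^*$.} Fix $\eps\in(0,1/4)$. Let $\lambda$ minimise $(t\kappa(\lambda)+(1-\eps)s)/\lambda$ over $(0,(1-\eps)h(b)]$, and let $x'$ be the minimal value. Then $x'\ge(1-\eps)x^*$, $\lambda x'\ge(1-\eps)s$, and
\[
x'=t\kappa'(\lambda)+v,\qquad\text{where }\lambda v=(1-\eps)s-tI(\lambda)\ge0 .
\]
Moreover, $v>0$ only if $\lambda=(1-\eps)h(b)$. We claim that, for each fixed $\eta>0$,
\begin{equation}\label{nobig}
t\int_{\eta s/\lambda<u\le b}(\lambda u)^2e^{\lambda u}\,\nu(du)\to0 .
\end{equation}
We need only consider subsequences on which $\lambda b>\eta s$. On these, $t\le Cs/\lambda^2\le b^2$ eventually. So $\log(nt)=s+O(\log b)$, and hence $bh(b)\sim2s$. In the range of integration we then have $u\ge\eta b/3$ and $\lambda u\le(1-\eps/2)H(u)$. By \eqref{eH}, the left side of \eqref{nobig} is at most $Cb^2s^2e^{-cs}$. This tends to zero, since $\log b=o(s)$.

For $z\ge0$ we have $z^2e^z\le C(1+z)(z\psi'(z)-\psi(z))$. Thus \eqref{nobig} gives
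\[
t\lambda^2\kappa''(\lambda)\le Ct\lambda^2+C(1+\eta s)tI(\lambda)+o(1).
\]
As $\eta$ is arbitrary, the variance of $\lambda Y$ under the tilt by $\lambda$ is $o(s^2)$. Now take $\eta=\eps/4$, and consider the event
\[
\Omega=\{|Y-t\kappa'(\lambda)|\le\eta s/\lambda,\ \text{no jump of $Y$ exceeds }\eta s/\lambda\}.
\]
Its tilted probability tends to one, so $P[\Omega]\ge\frac12e^{-tI(\lambda)-\eta s}$.

If $(1-\eps)v\le\eta s/\lambda$, we use $\Omega$ as it is. Otherwise $\lambda=(1-\eps)h(b)$, so $\lambda b>\eta s$ and $bh(b)\sim2s$. In this case we add to $\Omega$ exactly one jump, of size larger than $(1-\eps)v=\lambda v/h(b)\le(1/2+o(1))b$. This multiplies the probability by $t\nu((1-\eps)v,b]\ge\tau e^{-\lambda v-o(s)}$. In either case we obtain an event of probability at least $\tau e^{-(1-\eps+\eta)s-o(s)}$ on which
\[
Y\ge(1-\eps)x'-2\eta s/\lambda>(1-2\eps)x'\ge(1-3\eps)x^* .
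\]
Hence $nA((1-3\eps)x^*)\to\infty$, which proves Step 1. By \eqref{basic}, every $x=d+O(1/\theta)$ now satisfies
\begin{equation}\label{level}
\theta x\ge t\kappa(\theta)+s-o(s).
\end{equation}
Passing to subsequences, it remains to prove \eqref{ratio} in two cases.

\emph{Step 2: the case $t\theta^2=o(s)$.} Lemma~\ref{lem:shift} applies. We have $A^*(x)\le t\nb(3b/4)=t(nt)^{-3/2+o(1)}=o(1/n)$. The other additive error is $o(1/n)$ by \eqref{basic}. This gives \eqref{ratio}.

\emph{Step 3: the case $t\theta^2\ge cs$.} By \eqref{basic}, $\kappa(\theta)\le C\theta^2$, so $\theta$ is bounded. Hence $t\to\infty$ and $s=\log n$. Since $\theta\le h(b)$, either $\theta\to0$ or $\limsup h>0$.

Write $Y=U+Y'$ with independent centered terms, where $U$ has Gaussian variance $t\sigma^2$ and L\'evy measure $te^{-u^2}\nu(du)$ on $(0,b]$. In the notation of Lemma~\ref{lem:tilt}, $k''\ge c$ on $[0,\infty)$. Fix a small $\eps$, and let $\lambda=(1\pm\eps)\theta$ and $r=tk'(\lambda)$. On the event $\{Y>x,\ \pm(x-Y'-r)\ge0\}$, the variable $\lambda(Y-x)+(\lambda-\theta)(x-Y'-r)$ is nonnegative. By the exponential Markov inequality and \eqref{level}, this event has probability at most
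\[
\exp\big\{t\kappa(\theta)-\theta x-t[k(\theta)-k(\lambda)-(\theta-\lambda)k'(\lambda)]\big\}\le e^{-s-c\eps^2s+o(s)}=o(1/n).
\]
The same holds with $x+y/\theta$ in place of $x$, and $y/\theta=o(t\theta)$. So, with an error $o(1/n)$, both $A(x)$ and $A(x+y/\theta)$ may be computed on the event
\[
tk'((1-2\eps)\theta)\le x-Y'\le tk'((1+2\eps)\theta).
\]
Condition on $Y'$. Lemma~\ref{lem:tilt} holds along every admissible sequence, hence uniformly on this event. It shows that the ratio of the two conditional probabilities is $e^{-y}+O(\eps)+o(1)$. This proves \eqref{ratio}.
\qed

\section{Maximum of an array of L\'evy increments: necessary conditions}\label{sec:nec}

Write $T_t(x)=P[X_t>x]$, which is positive by \eqref{standing}. Given sequences $t$ and $x$, we say that $T_t$ has \emph{rate} $\theta$ at $x$ if $T_t(x+y/\theta)/T_t(x)\to e^{-y}$ for every $y\in\mathbb R$. The next lemma implies that, under the Gumbel property, two comparable contributions to a tail cannot decay at different rates.

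\begin{lemma}\label{lem:rate}
Suppose that $X$ has the Gumbel property.
\begin{enumerate}
\item[(i)] For each $\eps>0$ there is $\delta>0$ such that, if $T_t(x)\le\delta\min(t,1)$, then for some $\theta>0$,
\[
|\log T_t(x+y/\theta)-\log T_t(x)+y|\le\eps\qquad\text{for }|y|\le1/\eps .
\]
In particular, $T_t$ has a rate at $x$ whenever $T_t(x)=o(\min(t,1))$.
\item[(ii)] Let $T_t$ have rate $\theta$ at $x$, let $\lambda>0$ be a sequence, and let $c>0$ and $\rho\ge0$ be fixed. If
\[
\liminf T_t(x+y/\lambda)/T_t(x)\ge ce^{-\rho y}
\]
for all $y<0$, then $\liminf\theta/\lambda\ge\rho$. If it holds for all $y>0$, then $\limsup\theta/\lambda\le\rho$.
\end{enumerate}
\end{lemma}
\textbf{Proof.}
If (i) fails for some $\eps$, take counterexamples $(t,x)$ with $T_t(x)/\min(t,1)\to0$. Along a subsequence, $n=\lfloor1/T_t(x)\rfloor$ is strictly increasing and $nt\to\infty$. Put $t_n=t$ for these $n$, and $t_n=1$ for the others. The Gumbel property gives $nT_t(d_n+c_ny)\to e^{-y}$ locally uniformly. Hence $(x-d_n)/c_n\to0$, and $\theta=1/c_n$ eventually satisfies the inequality, a contradiction.

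For (ii), let $\theta/\lambda\to\rho'\in[0,\infty]$ along a subsequence. Then $e^{-\rho'y}\ge ce^{-\rho y}$. Let $y\to-\infty$ or $y\to\infty$.
\qed

\begin{theorem}\label{thm:nec}
Assume \eqref{standing}, and suppose that $X$ has the Gumbel property. Then \eqref{D} holds. Moreover:
\begin{enumerate}
\item[(a)] $H(u+v)\le(1+o(1))(H(u)+H(v))$ as $u,v\to\infty$;
\item[(b)] for any fixed $u_1$ with $H(u_1)\ge1$, the function $\ell(u)=\inf_{u_1\le v\le u}H(v)/v$ is slowly varying.
\end{enumerate}
In particular, $\log H(u)/\log u\to1$.
\end{theorem}
\textbf{Proof.}
The last assertion follows from the others. Iterating (a) with $u=v$ gives $H(u)\le u^{1+o(1)}$, and (b) gives $H(u)\ge u\ell(u)=u^{1+o(1)}$.

\emph{Step 1: the positive jumps are unbounded.} Otherwise, rescale so that the support of $\nu$ has right endpoint $1$, and let $t\to0$. Considering one or two jumps close to $1$, we get $T_t(1/2)\ge ct$ and $T_t(7/4)\ge ct^2$.

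Let $X_t'$ be $X_t$ without its jumps larger than $1/8$. Then $Ee^{\lambda X_t'}\le\exp(Cte^{\lambda/8})$ for $\lambda\ge0$. Choosing $e^{\lambda/8}=1/t$ gives $P[X_t'>1/4]\le Ct^2$. Two or more jumps are removed with probability $O(t^2)$, so $T_t(5/4)\le Ct^2$. Thus $T_t$ has a rate at $5/4$. The estimate at $7/4$ shows that this rate is bounded. But then $T_t(1/2)=O(t^2)$, a contradiction.

\emph{Step 2: proof of \eqref{D}.} As $t\to0$, $T_t(x)/t\to\nb(x)$ at every continuity point $x>0$ of $\nb$ \citep[Corollary 8.9]{sato}. Fix a small $\eps$, take $\delta$ from Lemma~\ref{lem:rate}(i), and fix a large $u$ with $\nb(u)<\delta$. Choose $x_j\downarrow u$ and $t_j\to0$ such that $T_{t_j}(x_j)/t_j\to\nb(u)$, and let $\theta_j$ be given by the lemma.

If $\theta_j\to\infty$ along a subsequence, then $T_{t_j}(x_j+1/\theta_j)/T_{t_j}(x_j)\to1$, by right continuity of $\nb$. If $\theta_j\to0$, the same ratio tends to $0$. Both are impossible, so $\theta_j$ has a limit point $h_\eps(u)\in(0,\infty)$. Passing to the limit, and using right continuity at the atoms, we get
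\[
|H(u+y/h_\eps(u))-H(u)-y|\le\eps\qquad\text{for }|y|<1/\eps,
\]
as long as $u+y/h_\eps(u)>0$. For large $u$, the inequality itself keeps this argument above $1$. Letting $\eps\to0$ slowly as $u\to\infty$ proves \eqref{D}.

From now on we use \eqref{rep}, and normalise so that $EX_1=0$ and $EX_1^2=1$.

\emph{Step 3: proof of (a).} We show, by induction on the level, that at suitably small times a single jump accounts for about half of the tail or more. Define $z_j$ by $\int_1^{z_j}h=j$. By \eqref{rep},
\[
H(z_j)=j+\mathrm{const}+o(1),\qquad(z_{j+1}-z_j)h(z_j)\to1,\qquad h(z_{j+1})\sim h(z_j).
\]
In particular, $\max_{j\le N}h(z_j)\le e^{o(N)}$. Fix $\eps\in(0,1/2)$. For a large integer $N$ and $0\le j\le N$, put
\[
t_j=e^{-\eps(N+j)},\qquad\eta=e^{-\eps N/3},\qquad\omega=N^2\eta .
\]
Let $\nu_\eta$ be the restriction of $\nu$ to $\{|u|>\eta\}$, and let $C_t$ be the sum of the corresponding jumps on $[0,t]$. For $t\le t_0$ we have $t\nu_\eta(\mathbb R)\le t/\eta^2\to0$ and $\log Ee^{\pm(X_t-C_t)/\eta}\le2t/\eta^2$. Therefore
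\begin{equation}\label{approx}
P[|X_t-C_t|>\omega]\le4e^{-N^2}.
\end{equation}
Both errors are negligible: uniformly in $j\le N$, we have $\omega h(z_j)\to0$ and $e^{-N^2}=o(t_j\nb(z_j))$. For $z\ge1$,
\begin{equation}\label{series}
P[C_t>z]=te^{-t\nu_\eta(\mathbb R)}\{\nb(z)+R_t(z)\},\qquad R_t(z)=\sum_{m\ge2}\frac{t^{m-1}}{m!}\,\nu_\eta^{*m}(z,\infty).
\end{equation}
Note that $R_{t_{j+1}}\le e^{-\eps}R_{t_j}$. We claim that there is $j_0$ such that, whenever $j_0\le j<N$,
\begin{equation}\label{induct}
R_{t_j}(z_j)\le\nb(z_j)\quad\Longrightarrow\quad R_{t_{j+1}}(z_{j+1})\le\nb(z_{j+1}).
\end{equation}

To see this, take any sequence of pairs $N>j\to\infty$ for which the hypothesis holds. Put $t=t_j$ and $x=z_j+\omega$. By \eqref{approx} and \eqref{series}, for every fixed $y$,
\[
T_t(x)\le(2+o(1))\,t\nb(z_j),\qquad T_t(x+y/h(z_j))\ge(e^{-y}+o(1))\,t\nb(z_j).
\]
By Lemma~\ref{lem:rate}, $T_t$ has rate $h(z_j)$ at $x$. Hence $T_t(z_{j+1}-\omega)\le(2+o(1))t\nb(z_{j+1})$, which gives $R_{t_j}(z_{j+1})\le(1+o(1))\nb(z_{j+1})$. The factor $e^{-\eps}$ absorbs the error. So the conclusion holds eventually along every such sequence, and the claim follows.

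Enlarge $j_0$ so that $\nu[z_{j_0},\infty)<2\nb(z_{j_0})$. With $t=t_{j_0}$ and $N\to\infty$, \eqref{approx} and the small time limit in Step 2 give $\limsup P[C_t>z_{j_0}]/t\le\nu[z_{j_0},\infty)$. Thus the hypothesis of \eqref{induct} holds at $j_0$ for all large $N$, and so $R_{t_N}(z_N)\le\nb(z_N)$.

Now let $u,v\ge1$ and $z_N\le u+v<z_{N+1}$. The term $m=2$ in \eqref{series} gives $t_N\nb(u)\nb(v)/2\le\nb(z_N)$. Hence
\[
H(u)+H(v)\ge(1-2\eps)N-O(1)\ge(1-2\eps)H(u+v)-O(1),
\]
which proves (a).

\emph{Step 4: proof of (b).} The function $\ell$ is positive and nonincreasing. If it is not slowly varying, there are a fixed $\delta\in(0,1)$ and a sequence $u\to\infty$ with $\ell(2u)<(1-\delta)\ell(u)$. Put $\lambda=\ell(u)$ and $s=\lambda u$. Then $\lambda\to0$, and $s/\log u\to\infty$ because $H(w)/\log w\to\infty$. Also
\[
H(w)\ge\lambda w\ \text{ for }w\in[u_1,u],\qquad H(v)\le(1-\delta)\lambda v\ \text{ for some }v\in(u,2u].
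\]
Let $R=6/\delta$, $t=Ru/\lambda$ and $x_1=(1-\delta/3)Ru$. Then $t\to\infty$, $\log t=o(s)$ and $t\lambda^2=Rs$. Use \eqref{defY} with $b=u$, and put
\begin{equation}\label{AB}
B(x)=P[Y+Z>x,\,Z>0],\qquad\text{so that}\quad T_t(x-EZ)=P[Z=0]A(x)+B(x).
\end{equation}
Here $B\le P[Z>0]\le te^{-s}\to0$.

For $0\le\lambda'\le(1-\delta/6)\lambda$ we have $\lambda'w\le(1-\delta/6)H(w)$ on $[u_1,u]$. By \eqref{eH} and dominated convergence, $\int_{(0,u]}w^3e^{\lambda'w}\nu(dw)$ is bounded and $\kappa_u''(\lambda')\to1$, uniformly in such $\lambda'$. It follows that
\begin{equation}\label{gauss}
\log\frac{A(x+y/\lambda)}{A(x)}=-\frac{yx^+}{Ru}+o(1),
\end{equation}
uniformly in $x\le x_1$ and bounded $y$. Indeed, if $x/\sqrt t\to\infty$, this is Lemma~\ref{lem:tilt} at the point $\lambda'\sim x/t$ which solves $t\kappa_u'(\lambda')=x$. If $x^+=O(\sqrt t)$, it follows from the central limit theorem, since $1/\lambda=o(\sqrt t)$.

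Summing \eqref{gauss} in steps of length $1/\lambda$ gives $A(u)\ge e^{-s/R-o(s)}$, so $A(u)>B(u)$. Since $v\le2u$, it also gives
\[
\frac{B(x_1)}{A(x_1)}\ge P[Z>v]\,\frac{A(x_1-v)}{A(x_1)}\ge\tfrac12e^{-(1-\delta)\lambda v}\,e^{(1-2\delta/3)\lambda v-o(s)}\to\infty .
\]
Let $x$ be the first point of $[u,x_1]$ at which $A\le B$. Then $A(x)\le B(x)\le A(x-)$, so $A(x)\sim B(x)$ by \eqref{gauss}. Pass to a subsequence on which $x/(Ru)\to\rho\ge1/R$. By \eqref{gauss}, $A(x+y/\lambda)/A(x)\to e^{-\rho y}$ for all $y$. On the other hand, $B(x)=E[A(x-Z);Z>u]$, so
\[
\liminf B(x+y/\lambda)/B(x)\ge e^{-(\rho-1/R)y},\qquad y>0 .
\]
Let $\theta$ be the rate of $T_t$ at $x-EZ$. Lemma~\ref{lem:rate}(ii) gives both $\liminf\theta/\lambda\ge\rho$ and $\limsup\theta/\lambda\le\rho-1/R$, a contradiction.
\qed

Theorem~\ref{thm:nec} concerns $H$, while Theorem~\ref{thm:suff} concerns its asymptotic derivative $h$. A Tauberian condition closes the gap.

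\begin{theorem}\label{thm:iff}
Assume \eqref{standing}, and \eqref{D} with a function $h$ which is eventually monotone or satisfies \eqref{T}. Then $X$ has the Gumbel property if and only if $h$ is slowly varying.
\end{theorem}
\textbf{Proof.}
Sufficiency is Theorem~\ref{thm:suff}. Assume the Gumbel property. Since $H(u)$ is asymptotic to the integral of $h$ up to $u$, Karamata's theorem \citep[Section 1.6]{bgt} reduces the claim to $uh(u)\sim H(u)$.

If $h$ is nondecreasing, then Theorem~\ref{thm:nec}(a) gives
\[
(1-o(1))H(u)\le uh(u)\le\int_u^{2u}h\le(1+o(1))H(u).
\]
If $h$ is nonincreasing, then $H(u)/u$ either has a positive limit or is asymptotic to $\ell(u)$. By Theorem~\ref{thm:nec}(b), $H$ is regularly varying of index $1$, and the monotone density theorem \citep[Theorem 1.7.2]{bgt} applies.

Now assume \eqref{T}. Then $uh(u)=O(H(u))$, and the functions $z\mapsto uh(uz)/H(u)$ are locally bounded and asymptotically equicontinuous on $(0,\infty)$. If the claim fails, there are therefore a sequence $u\to\infty$ and a continuously differentiable function $g$ with $g'(1)\ne1=g(1)$ such that, locally uniformly in $z>0$,
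\[
H(uz)/H(u)\to g(z),\qquad uh(uz)/H(u)\to g'(z).
\]
The function $g$ is nonnegative and nondecreasing, and it is subadditive by Theorem~\ref{thm:nec}(a). Hence $g(z)/z$ tends to its supremum as $z\downarrow0$. It is not constant, since $g'(1)\ne g(1)$. By Sard's theorem it has a regular value strictly between its infimum and its supremum. Let $z_0$ be the first point at which this value is taken. Replacing $u$ by $z_0u$, we may assume that
\begin{equation}\label{g}
g(1)=1,\qquad g(z)>z\ \text{ for }0<z<1,\qquad\rho:=g'(1)<1 .
\end{equation}
Fix $q\in(9/10,1)$ with $g'<1$ on $[q,2-q]$. Then $g(z)<z$ on $(1,2-q]$. Put
\[
s=H(u),\qquad\theta=s/u,\qquad b=qu,\qquad\kappa=\kappa_b,\qquad t=u/\kappa'(\theta),
\]
and define $A$ and $B$ by \eqref{defY} and \eqref{AB}. We show that $A$ and $B$ cross near $u$ with different rates.

\emph{Step 1: the size of $t$.} First we show that $\kappa(\theta)/\theta^2\to\infty$. We may assume that $\theta$ has a limit $\theta_\infty\in[0,\infty]$, and the case $\theta_\infty=\infty$ is clear. For $v=(2-q)u$ we have $H(v)\le(1-2c)\theta v$ with a fixed $c>0$. If $0<\theta_\infty<\infty$, this gives $\int_1^\infty e^{\theta_\infty w}\nu(dw)=\infty$, and Fatou's lemma applies. If $\theta_\infty=0$, then Theorem~\ref{thm:nec}(b) provides $v'\in[u_1,u/2]$ with $1\le H(v')\le(1-c)\theta v'$. Thus $v'\to\infty$, hence $\theta v'\to\infty$, and $\kappa(\theta)\ge\frac14e^{c\theta v'}\to\infty$.

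For fixed $K$, the Gaussian part and the jumps below $K/\theta$ contribute only $O(\theta^2)$ to $\kappa(\theta)$. Since $\psi'\ge\psi$ on $[0,\infty)$, it follows that $\theta\kappa'(\theta)/\kappa(\theta)\to\infty$. By \eqref{g}, $\theta w-H(w)\le o(s)$ uniformly on $[1,b]$, so $\theta\kappa'(\theta)\le e^{o(s)}$. As $t\theta\kappa'(\theta)=s$, we conclude that
\begin{equation}\label{tsize}
t\kappa(\theta)=o(s),\qquad t\theta^2=o(s),\qquad e^{-o(s)}\le t=o(u^2),\qquad|\log t|=o(s).
\end{equation}

\emph{Step 2: the tail $A$.} By \eqref{g} and \eqref{tsize}, for each fixed $\eta>0$ we have $t\int_{(\eta u,b]}e^{\theta w}\nu(dw)\le e^{-cs}$. Tilting by $\theta$ therefore gives
\begin{equation}\label{Aup}
A(x)\le e^{-\theta x+o(s)},\qquad A^*(x)\le e^{-\theta x-cs}.
\end{equation}
For $0\le\lambda\le\theta$, the same integral bound gives
\[
t\kappa''(\lambda)\le Ct+t\int_{(0,b]}w^2(e^{\theta w}-1)\nu(dw)\le Ct+\eta u\,t\kappa'(\theta)+u^2e^{-cs}.
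\]
So $t\kappa''(\lambda)=o(u^2)$ uniformly, and $Y/u$ is concentrated under every such tilt. For $z<1$, choose $\lambda\le\theta$ so that the tilted mean is slightly larger than $zu$. Undoing the tilt and using \eqref{Aup}, we get
\begin{equation}\label{Alow}
A(x)=e^{-zs+o(s)}\qquad\text{if }x/u\to z\in(0,1).
\end{equation}

\emph{Step 3: the tail $B$.} Let $x/u\to z\in(q,2-q)$. Two or more jumps exceed $b$ with probability at most $e^{-2g(q)s+o(s)}$, and $2g(q)>2q>g(z)$. The contribution of exactly one such jump to $B(x)$ is
\[
(1+o(1))\,tE\,\nb(\max(x-Y,b)).
\]
Fix a small $\eta$. Since $Y/u\to0$ in probability, the event $|Y|\le\eta u$ contributes at least $e^{-g(z)s-o(s)}$. The event $Y<-\eta u$ is negligible in comparison, because the integrand increases with $Y$. By \eqref{Aup}, the event $Y>\eta u$ contributes at most
\[
\exp\Big\{-s\min_{r\ge\eta}\big[r+g(\max(z-r,q))\big]+o(s)\Big\},
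\]
and the minimum exceeds $g(z)$, since $g'<1$ on $[q,z]$. Thus $B(x)\sim tE[\nb(x-Y);|Y|\le\eta u]$ for every small $\eta$. Letting $\eta\to0$ and using \eqref{rep}, we obtain
\begin{equation}\label{Basy}
B(x)=e^{-g(z)s+o(s)},\qquad B(x+y/\theta)/B(x)\to e^{-g'(z)y}.
\end{equation}

\emph{Step 4: the crossing.} Let $d$ be the first point beyond $(1+q)u/2$ at which $A\le B$. By \eqref{g} and \eqref{Aup}--\eqref{Basy}, $d\sim u$. Put $p=B(d)=e^{-s+o(s)}$, so that $A(d)\le p\le A(d-)$. Lemma~\ref{lem:shift}, with \eqref{tsize} and \eqref{Aup}, gives \eqref{ratio} and hence \eqref{ratio2}. By \eqref{AB} and \eqref{Basy}, with $x=d-EZ$,
\[
\frac{T_t(x+y/\theta)}{T_t(x)}\to\frac{e^{-y}+e^{-\rho y}}2,\qquad y\in\mathbb R .
\]
Since $T_t(x)=o(\min(t,1))$ by \eqref{tsize}, and $\rho<1$, this contradicts Lemma~\ref{lem:rate}.
\qed

For example, suppose that $\nb(u)\sim Ku^\gamma\exp(-cu^\beta)$ with $K,c,\beta>0$. Then $\nu$ is always in the Gumbel domain, but the Gumbel property holds only for $\beta=1$. By Theorem~\ref{thm:nec}, it also fails when the positive jumps are bounded, and for compound Poisson processes with normal or lognormal jumps, with or without a Brownian part.

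\section{Maximum of coordinates of normalised subordinator vectors}\label{sec:dir}

Let $X$ be a non-deterministic subordinator, which we no longer center. Let $Y_{0n}$ be a copy of $X_{\beta_n}$, $\beta_n\ge0$, independent of the $n$-th row. Put
\[
S_n=\sum_{i=0}^nY_{in},\qquad\widetilde M_n=M_n/S_n,
\]
with $0/0=0$. For the gamma process, $\widetilde M_n$ is the largest of the $n$ exchangeable coordinates of a Dirichlet$(t_n,\dots,t_n;\beta_n)$ vector.

The first part of the next theorem uses the Slutsky argument of \citet[Proposition 3.1]{bdm}. The second uses an array form of the asymptotic independence of sum and maximum, for which see \citet{ct}.

\begin{theorem}\label{thm:dir}
Let $X$ be a non-deterministic subordinator.
\begin{enumerate}
\item[(i)] Assume \eqref{D} with $h$ slowly varying, and let $m=EX_1$. If $nt_n\to\infty$, then for every sequence $\beta_n\ge0$, and with $\theta_n,d_n$ as in Theorem~\ref{thm:suff},
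\[
\theta_n\big(m(nt_n+\beta_n)\widetilde M_n-d_n\big)\convd G .
\]
\item[(ii)] Let $\beta_n=0$, and suppose that $\widetilde M_n$ has a Gumbel limit under linear normalisation for every sequence with $nt_n\to\infty$. Then $X$ has the Gumbel property. Consequently \eqref{D} holds, $H(u)=u^{1+o(1)}$, and $h$ is slowly varying if it is eventually monotone or satisfies \eqref{T}.
\end{enumerate}
\end{theorem}
\textbf{Proof.}
(i) Use the notation of the proof of Theorem~\ref{thm:suff} for the centered process. By \eqref{basic},
\[
A(x)\le\frac{e^{t\kappa(\theta)}-1}{\psi(\theta x)}\le\frac{\tau e^{Cs}}{\psi(\theta x)},\qquad x>0,
\]
so $\theta d=O(s)$. Restoring the mean, we have
\[
\theta d_n=\theta tm+O(s)=O(\sqrt{ts}+s)=o(\sqrt{nt}).
\]
The ratio $V_n=S_n/ES_n$ is $1+O_P((nt)^{-1/2})$. Hence
\[
\theta(M_n/V_n-d_n)=\frac{\theta(M_n-d_n)-\theta d_n(V_n-1)}{V_n}\convd G .
\]

(ii) Suppose that $(\widetilde M_n-\tilde d_n)/\tilde c_n\convd G$. Since $0\le\widetilde M_n\le1$ and $G$ has full support, both $r_n=\tilde d_n/\tilde c_n$ and $(1-\tilde d_n)/\tilde c_n$ tend to infinity. Therefore
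\begin{equation}\label{stable}
r_n\log\frac{\widetilde M_n}{\tilde d_n}\convd G,\qquad\frac{1-\tilde d_n}{\tilde d_n}\cdot\frac{M_n}{S_n-M_n}\stackrel{P}{\to}1 .
\end{equation}

We first take $t_n=1$ and show that $EX_1^2<\infty$. Write $Y_{in}=Q(U_i)$, with $Q$ nonincreasing and $U_i$ independent and uniform on $(0,1)$. Their smallest order statistic is $U_{(1)}=VU_{(2)}$, where $V$ is uniform and independent of $U_{(2)},\dots,U_{(n)}$. Replacing $V$ by an independent copy $V'$ preserves the joint law and leaves $S_n-M_n$ unchanged. By \eqref{stable}, $Q(VU_{(2)})/Q(V'U_{(2)})\to1$ in probability. The event $\{VU_{(2)}<1/n,\ V'U_{(2)}>2/n\}$ has probability bounded away from zero, so $Q(1/n)/Q(2/n)\to1$. Thus $Q(2^{-k})=e^{o(k)}$, and $X_1$ has a finite mean $m>0$ and a finite variance $v>0$.

Now let $t=t_n$ be any sequence with $nt\to\infty$. Put $S^*=(S_n-ntm)/\sqrt{nt}$ and $Y^*=(Y_{1n}-tm)/\sqrt{nt}$. Since $S_n$ is distributed as $X_{nt}$, $S^*$ is asymptotically normal with variance $v$. By the normal convergence criterion, $nP[|Y^*|>\eps]\to0$ for every $\eps>0$. If $p_n=P[Y_{1n}>x_n]=O(1/n)$, it follows that $E[e^{i\zeta Y^*};Y_{1n}>x_n]=p_n+o(1/n)$. Hence
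\[
E[e^{i\zeta S^*};M_n\le x_n]=\Big(1-\frac{v\zeta^2}{2n}-p_n+o(1/n)\Big)^n=e^{-v\zeta^2/2}P[M_n\le x_n]+o(1).
\]
The two outer expressions both tend to zero if $np_n\to\infty$. So $M_n$ and $S^*$ are asymptotically independent.

Put $L_n=\log(M_n/(ntm\tilde d_n))$. Then
\begin{equation}\label{logsplit}
\log\frac{\widetilde M_n}{\tilde d_n}=L_n-\frac{S^*+o_P(1)}{m\sqrt{nt}} .
\end{equation}
Suppose that $\sqrt{nt}/r_n\to a<\infty$ along a subsequence. By \eqref{stable} and \eqref{logsplit}, $\sqrt{nt}\,L_n$ is tight. Along a further subsequence, we find that $a$ times a Gumbel variable has the law of a sum of two independent variables, one of which is non-degenerate normal. This is impossible, because the characteristic function $\Gamma(1-ia\zeta)$ decays at most exponentially.

Hence $r_n=o(\sqrt{nt})$, and \eqref{logsplit} gives $r_nL_n\convd G$. Since $r_n\to\infty$, we also have $r_n(e^{L_n}-1)\convd G$. This is a linear normalisation of $M_n$, so $X$ has the Gumbel property. The remaining assertions follow from Theorems~\ref{thm:nec} and~\ref{thm:iff}.
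\qed

\end{document}
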